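# Sleep States under Delay-Workload Dependence: Optimal Cycles and the Exact Price of a Short Period

Claude

*Autonomous unpublished manuscript*

## Abstract

In many cyber-physical systems, a slow iteration leaves more work for the next one. An, Yang, and Ha proved that steady states minimize the average power of such a system under speed scaling. We ask what becomes of this principle when the processor can also sleep within an iteration, at the cost of a wake-up energy. It fails, even for an affine workload function and a cubic power function.

We determine what replaces it, for systems with a convex power function, a nondecreasing workload function, and at least one feasible steady state. With finitely many sleep states and a left-continuous workload function, a periodic policy is asymptotically optimal. With one sleep state, this policy can be taken to be a steady state or a *sawtooth*, which sleeps in one long iteration and then stays awake through successively shorter ones. The period can be arbitrarily long, and we find the exact price of bounding it. Whenever the energy of a pause is continuous and nondecreasing in its length, policies of period at most $k$ come within a factor $(k+2)/(k+1)$ of the optimum. In particular, steady states come within $3/2$. For one sleep state and a concave workload function, the factor improves to $1/\big(1-k^k/(k+1)^{k+1}\big)$. Both factors are tight for every $k$.

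## 1 Introduction

A cyber-physical system (CPS) computes while the world keeps moving. If an object tracker spends longer on one frame, the object may travel farther, and a larger region of the next frame must be searched. An, Yang, and Ha [2] modeled this *delay-workload dependence* by a nondecreasing function $W$: an iteration of delay $t$ is followed by one of workload $W(t)$. They showed that, for every convex power function, nothing asymptotically beats holding the delay where $W(t)/t$ is smallest.

In their model, the processor saves power only by slowing down. Real processors also have sleep states. Since waking up costs energy, sleep favors a few long pauses over many short ones. Delay-workload dependence pulls the other way, because a long pause creates work. Is a steady state still optimal when both effects are present?

It is not. Suppose that running at speed $s\in[0,1]$ draws power $2+s^3$, sleeping draws nothing, and waking up costs $39$. Let $W(t)=1+t/2$, and let the maximum allowed delay be $66$. A steady state of delay $t$ either runs slowly throughout, or runs at full speed and then sleeps. Its average power is
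$$\min\left\{2+\left(\tfrac12+\tfrac1t\right)^3,\ \tfrac32+\tfrac{42}{t}\right\}>2.13 .$$
Now repeat the delays $66,34,18,10$, working at full speed and sleeping only in the first of the four iterations. The workloads are $6,34,18,10$, and the average power is $(3\cdot 68+39)/128<1.90$. The gain needs both effects: steady states are optimal if sleep is unavailable, and also if $W$ is constant.

In this paper, we

- prove that a periodic policy is asymptotically optimal for finitely many sleep states and left-continuous $W$, and that for one sleep state a steady state or a sawtooth suffices (Theorem 1);
- show that restricting the period to at most $k$ costs a worst-case factor of exactly $\frac{k+2}{k+1}$, when the energy of a pause is any continuous nondecreasing function of its length (Theorem 2);
- and show that the exact factor is $1/\big(1-\frac{k^k}{(k+1)^{k+1}}\big)$ when there is one sleep state and $W(t)/t$ is nonincreasing (Theorem 3).

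For $k=1,2,3$, the first factor is $\frac32,\frac43,\frac54$, and the second is $\frac43,\frac{27}{23},\frac{256}{229}$. Throughout, the processor must be awake when an iteration starts, and the system is assumed to have a feasible steady state.

Section 2 gives the model. Sections 3, 4, and 5 prove the three theorems. Section 6 shows that two of the assumptions cannot be removed.

### 1.1 Related Work

Power optimization under delay-workload dependence was introduced by Yang and Ha [11] and solved for convex speed scaling in [2]. We use the model of [2] and its lower bound by Jensen's inequality. For staircase workload functions under voltage and frequency scaling, Yang and Ha [12] reduced the problem to finding a minimum-power cycle in a finite graph. The view of a policy as a cycle is theirs. We add sleep states, allow a continuum of workloads, and study the shape and length of the cycle. To our knowledge, these questions have not been considered.

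Speed scaling with a sleep state was formalized by Irani, Shukla, and Gupta [9], whose *critical speed* we use. For a fixed set of jobs, the problem is NP-hard [1, 10] and has an approximation scheme [3]. Our model of several sleep states is the standard one; see [4]. Devadas and Aydin [7] and Gerards and Kuper [8] treated frame-based real-time systems, and the latter showed that successive frames cannot be optimized separately. In all these works, the workload does not depend on the schedule. In our model a pause lies inside one iteration, so iterations interact only through $W$.

The exchanges in Section 3 adapt the usual uncrossing argument for Monge costs [6], although wake-up energies destroy the Monge property itself. Approximation of optimal averages by short periodic orbits has been studied for symbolic dynamical systems by Bressaud and Quas [5]. Our bounds concern a different class of systems, and are multiplicative and exact for each period.

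## 2 Problem Formulation

### 2.1 Model

**Speed and workload.** As in [2], the full speed is $1$, and speed $s$ draws power $P(s)$. The function $P:[0,1]\to\mathbb R_+$ is nondecreasing, convex, and continuous. We assume $P(0)>0$, since otherwise idling is free.

The maximum allowed delay is $T$. The function $W:(0,T]\to[w_{\rm base},\infty)$ is nondecreasing, where $w_{\rm base}>0$. The initial workload is $w_1\in[w_{\rm base},T]$. An *execution trace* is a sequence of delays $t_1,\dots,t_n$ such that $w_i\le t_i\le T$, where $w_{i+1}=W(t_i)$.

**Pauses.** The processor is awake at the start of each iteration, when it reads its sensors. It may finish its work early and pause until the next iteration. The pause counts toward the delay, as does the intentional delay in [2, Section 6.3].

A pause of length $x$ costs energy $\phi(x)$, where $\phi$ is continuous and nondecreasing and $\phi(0)=0$. By convexity, the work is best done at one speed. An iteration of workload $w$ and delay $t$ therefore needs energy
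$$E(w,t):=\min_{w\le r\le t}\{\,rP(w/r)+\phi(t-r)\,\}.$$
This function is continuous, nondecreasing in $w$, and at most $tP(w/t)$. The model of [2] is the case $\phi(x)=P(0)x$.

**Definition 1 (Sleep states).** A system has *$m$ sleep states* if
$$\phi(x)=\min\{P(0)x,\ L_1+p_1x,\ \dots,\ L_m+p_mx\},$$
with wake-up energies $L_j>0$ and sleep powers $P(0)>p_1>\dots>p_m\ge0$. A state of larger index is *deeper*.

### 2.2 Cycles and Asymptotic Optimality

Let $R\subseteq[w_{\rm base},T]$ be the set of delays that occur in some trace. The last delay of a trace can be raised to any value up to $T$, so $R$ is an interval containing $T$.

We call $t\to t'$ a *step* if $t\in R$ and $W(t)\le t'\le T$. In that case $t'\in R$. The energy of the step is $E(W(t),t')$.

**Definition 2 (Cycle).** A *cycle of period $k$* is a sequence $(\tau_1,\dots,\tau_k)$ in which every $\tau_{i-1}\to\tau_i$ is a step, where $\tau_0:=\tau_k$. Its *power* is its total energy divided by $\sum_i\tau_i$. A *steady state* is a cycle of period one. We write $\lambda_k$ for the infimum power of cycles of period at most $k$.

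We assume throughout that a steady state exists. The target speed of [2] is $\hat s:=\inf_{t\in R}W(t)/t$. Then $\hat s\le1$ and $\lambda_1\le P(\hat s)$.

Let $\mathsf{OPT}(n)$ be the infimum average power of traces of length $n$, and let $\mathsf{OPT}:=\liminf_n\mathsf{OPT}(n)$. Following [2], a policy that does not know $n$ is *asymptotically optimal* if its average power over $n$ iterations exceeds $\mathsf{OPT}(n)$ by $o(1)$.

Each cycle gives a *periodic policy*: follow a finite trace that reaches $\tau_1$, and then repeat the cycle. The average power of this policy tends to the power of the cycle. Hence
$$\limsup_n\mathsf{OPT}(n)\le\lambda_k\le\lambda_1\le P(\hat s).\tag{1}$$

**Lemma 1 (Cycles suffice).** *The sequence $\mathsf{OPT}(n)$ converges, and $\mathsf{OPT}=\inf_k\lambda_k$.*

The proof is deferred to Section 4.2. From Section 3, it uses only Lemmas 2 and 3.

### 2.3 Problem Statement

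> Given $P$, $\phi$, $W$, $w_1$, and $T$, does some cycle attain $\mathsf{OPT}$, and what does it look like? How large can $\lambda_k/\mathsf{OPT}$ be?

## 3 Power Optimization: Finitely Many Sleep States

### 3.1 Overview

Exchanging the endpoints of two steps splits a cycle into two shorter ones. We show that such an exchange, or the deletion of one iteration, costs nothing unless the cycle has a rigid shape. The same argument bounds the number of sleeps per period, and this in turn bounds the period.

### 3.2 Preliminaries

The two lemmas of this subsection hold for every $\phi$ allowed in Section 2.1.

**The critical speed.** Let $s^*\in(0,1]$ minimize $P(s)/s$, and let $\gamma:=P(s^*)/s^*$. Thus $\gamma$ is the least possible energy per unit of work. The *overhead* of an iteration is
$$H(w,t):=E(w,t)-\gamma w\ \ge 0 .$$

**Lemma 2 (Less slack, less overhead).** *If $w\le w'\le s^*t'$ and $t'\le t$, then $H(w',t')\le H(w,t)$.*

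*Proof.* The function $Q(s):=P(s)-\gamma s$ is convex and nonnegative, and it vanishes at $s^*$. Hence it is nonincreasing on $[0,s^*]$. Choose $r$ with $H(w,t)=rQ(w/r)+\phi(t-r)$, and set
$$r':=\max\{w'/s^*,\ \min\{r,t'\}\}.$$
Then $w'\le r'\le t'$ and $t'-r'\le t-r$, so $\phi(t'-r')\le\phi(t-r)$. If $r'=w'/s^*$, then $r'Q(w'/r')=0$. Otherwise $r'\le r$ and $w/r\le w'/r'<s^*$, so $r'Q(w'/r')\le rQ(w/r)$. ∎

Define $\tilde P(s):=\gamma s$ for $s\le s^*$ and $\tilde P(s):=P(s)$ for $s\ge s^*$. This function is convex and nondecreasing, with $\tilde P\le P$ and $\tilde P(0)=0$. Consequently $t\tilde P(w/t)$ is nonincreasing in $t$, and
$$E(w,t)\ge t\tilde P(w/t).\tag{2}$$

**Lemma 3 (Heavily loaded systems).** *If $\hat s\ge s^*$, then $\mathsf{OPT}=\lambda_k=P(\hat s)$ for all $k$.*

*Proof.* We argue as in [2]. Every trace has $\sum_iw_i\ge\hat s\,(\sum_it_i-T)$. By (2) and Jensen's inequality, its average power is at least $\tilde P(\sum_iw_i/\sum_it_i)$. Since $\sum_it_i\ge nw_{\rm base}$, we get $\mathsf{OPT}\ge\tilde P(\hat s)=P(\hat s)$. Now apply (1). ∎

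**The options of an iteration.** For the rest of Section 3, the system has $m$ sleep states. Let $s_j^*\in(0,1]$ minimize $(P(s)-p_j)/s$, and let $\gamma_j$ be the minimum value.

**Observation 1.** *$E(w,t)$ is the least of the following values:*

- *$tP(w/t)$, for staying awake;*
- *$L_j+\gamma_jw+p_jt$, for sleeping in a state $j$ with $w\le s_j^*t$.*

*Proof.* By convexity, pausing at power $P(0)$ is no cheaper than running at speed $w/t$ throughout. For state $j$, the convex function $r\mapsto r(P(w/r)-p_j)$ has its minimum $\gamma_jw$ at $r=w/s_j^*$. If this point exceeds $t$, then $r=t$ is best and the state is useless. ∎

We label each step with a cheapest option, preferring to sleep in case of a tie.

Put $Q_j(s):=P(s)-p_j-\gamma_js$. This function is convex and nonnegative, is nonincreasing on $[0,s_j^*]$, and vanishes at $s_j^*$. For $w\le s_j^*t$, state $j$ is at least as cheap as staying awake exactly when
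$$tQ_j(w/t)\ge L_j.\tag{3}$$

### 3.3 Proposed Policy

**Definition 3.** A cycle is *irreducible* if every cycle of smaller period has strictly larger power. A *sawtooth* is a cycle $\tau_1>\tau_2>\dots>\tau_k$, with $k\ge2$, in which only the step $\tau_k\to\tau_1$ sleeps.

The policy chooses a minimum-power cycle of smallest period, enters it, and repeats it. To enter, it runs at full speed until the workload is at most $\tau_1$, and stretches that iteration to delay $\tau_1$. This takes finitely many iterations by [2, Corollary 1], since pauses do not change which delay sequences are feasible.

### 3.4 Analysis

**Theorem 1 (Optimal cycles).** *Suppose that the system has finitely many sleep states.*

1. *$\mathsf{OPT}=\lambda_K$ for some finite $K$. If $W$ is left-continuous, then an irreducible cycle attains $\mathsf{OPT}$, and the proposed policy is asymptotically optimal.*
2. *In an irreducible cycle of period at least two, every step that increases the delay sleeps. The deepest state used by the cycle is used exactly once, on a step from its shortest delay to its longest.*

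*In particular, with one sleep state, every irreducible cycle is a steady state or a sawtooth.*

Left-continuity covers both the continuous functions and the conservative staircases of [2].

Let $u\to v$ and $u'\to v'$ be steps at two different positions of a cycle. If $u\to v'$ and $u'\to v$ are also steps, we call the replacement of the first pair by the second an *exchange*.

**Observation 2.** *In an irreducible cycle, every exchange strictly increases the total energy. In particular, the delays are distinct.*

*Proof.* An exchange yields two shorter cycles with the same total time. If the energy does not increase, one of them has power at most that of the original. A repeated delay $u=u'$ would allow an exchange at no cost. ∎

#### 3.4.1 The shape of an irreducible cycle

**Lemma 4 (Ascents sleep).** *In an irreducible cycle, every step $u\to v$ with $u<v$ sleeps.*

*Proof.* Suppose that $u\to v$ stays awake. The cycle must come back down, so it has a step $u'\to v'$ with $u'>u\ge v'$. Writing $w=W(u)$ and $w'=W(u')$, we have $w\le w'\le v'<v$.

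If $u'\to v'$ slept in state $j$, then $w/v\le w'/v'\le s_j^*$, and so $vQ_j(w/v)\ge v'Q_j(w'/v')\ge L_j$. By (3), the step $u\to v$ would sleep too. Hence both steps stay awake.

Exchanging them is feasible and increases the energy by at most
$$v\left[P\!\left(\tfrac{w'}{v}\right)-P\!\left(\tfrac wv\right)\right]-v'\left[P\!\left(\tfrac{w'}{v'}\right)-P\!\left(\tfrac w{v'}\right)\right].$$
Each of the two terms is $w'-w$ times the slope of a chord of $P$. Both endpoints of the second chord lie to the right of the corresponding endpoints of the first. By convexity the difference is nonpositive, contradicting Observation 2. ∎

**Lemma 5 (The deepest sleep).** *In an irreducible cycle of period at least two, let $u\to v$ sleep in the deepest state that the cycle uses. Then $u$ is the shortest delay of the cycle and $v$ is the longest.*

*Proof.* Let this state be $j$. Delete all deeper states, and subtract $p_j$ from $P$ and from the remaining sleep powers. The power of our cycle falls by exactly $p_j$, and that of any other cycle by at most $p_j$. So our cycle remains irreducible.

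We work in the new system, with $s^*=s_j^*$, $\gamma=\gamma_j$, and $L:=L_j$. There we have
$$W(u)\le s^*v,\qquad H(W(u),v)=L,\qquad H(w,t)\le L\ \text{ whenever } w\le s^*t.\tag{4}$$

Let $\mu$ be the power of the cycle. Irreducibility gives $\mu\le\lambda_1\le P(\hat s)$. On the other hand, (2) is strict for the step $u\to v$, so Jensen's inequality gives $\mu>\tilde P(\hat s)$. Hence $\hat s<s^*$, and $\mu\le P(s^*)=\gamma s^*$.

Call a delay $t$ *heavy* if $W(t)>s^*t$. A heavy delay has $\gamma W(t)>\mu t$. By irreducibility, deleting it cannot leave a cycle whose energy is smaller by $\gamma W(t)$ or more.

*The delay $u$ is not heavy.* Suppose it is. Then $u<v$ by (4). Let $w\le u$ be the workload of the iteration of delay $u$. If $w\le s^*v$, then $E(w,v)\le\gamma w+L\le E(w,u)+L$. Otherwise,
$$E(w,v)\le vP(w/v)=v\tilde P(w/v)\le u\tilde P(w/u)\le E(w,u).$$
Deleting $u$ replaces the energy $E(w,u)+\gamma W(u)+L$ by $E(w,v)$. In both cases this saves at least $\gamma W(u)$, a contradiction.

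*The delay $u$ is the shortest.* Otherwise there is a step $u'\to v'$ with $u'<u\le v'$. Since $W(u')\le W(u)\le s^*v$, the step $u'\to v$ has overhead at most $L$. Since $W(u')\le W(u)\le s^*u\le s^*v'$, Lemma 2 gives $H(W(u),v')\le H(W(u'),v')$. An exchange preserves the total workload, so this one does not increase the energy. This contradicts Observation 2.

*The delay $v$ is not heavy.* Let $v^+$ follow $v$ in the cycle. Then $W(u)\le s^*u\le s^*v^+$, so $E(W(u),v^+)\le E(W(u),v)$ by (4). Deleting $v$ therefore saves at least $E(W(v),v^+)\ge\gamma W(v)$, which is impossible if $v$ is heavy.

*The delay $v$ is the longest.* Otherwise there is a step $u'\to v'$ with $u'\le v<v'$. The step $u\to v'$ has overhead at most $L$ by (4). Since $W(u')\le W(v)\le s^*v$, Lemma 2 gives $H(W(u'),v)\le H(W(u'),v')$. Again the exchange contradicts Observation 2. ∎

#### 3.4.2 Existence of an optimal cycle

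**Lemma 6 (Bounded period).** *There is a finite $K$ with $\mathsf{OPT}=\lambda_K$.*

*Proof.* Consider an irreducible cycle. To a step of workload $w$ and delay $t$ that sleeps in state $j$, assign the interval $[w/s_j^*,t]\subseteq[0,T]$.

Two such intervals for the same state are disjoint. Otherwise both steps could still use state $j$ after an exchange, at the same total energy. Moreover, (3) and the convexity of $Q_j$ give
$$L_j\le tQ_j(w/t)\le(t-w/s_j^*)\,Q_j(0)\le(t-w/s_j^*)\,P(0).$$
So at most $N:=\sum_jTP(0)/L_j$ steps sleep.

If every step stayed awake, the power would be at least $P(\hat s)$ by Jensen's inequality. Each sleep saves at most $TP(1)$. An irreducible cycle of period $k$ therefore has power at least
$$P(\hat s)-\frac{NTP(1)}{k\,w_{\rm base}}.$$

If $\mathsf{OPT}=P(\hat s)$, take $K=1$ by (1). Otherwise, the irreducible cycles of power below $(\mathsf{OPT}+P(\hat s))/2$ have bounded period. Their infimum power is $\mathsf{OPT}$ by Lemma 1, because every cycle can be replaced by an irreducible one of no larger power. ∎

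*Proof of Theorem 1.* Part 2 follows from Lemmas 4 and 5 and the distinctness of the delays. For Part 1, it remains to show that $\mathsf{OPT}$ is attained when $W$ is left-continuous.

By Lemma 6, there is a sequence of cycles of one fixed period whose powers tend to $\mathsf{OPT}$. Pass to a subsequence along which the $i$-th delay tends to some $\tau_i$, and its image under $W$ tends to some $\omega_i\le\tau_{i+1}$. A nondecreasing left-continuous function is lower semicontinuous, so $W(\tau_i)\le\omega_i$.

If some $\tau_i$ lies in $R$, then all do, and they form a cycle. Its power is at most $\mathsf{OPT}$, because $E$ is continuous and is nondecreasing in the workload.

Otherwise every $\tau_i$ equals $\inf R$. Each workload $W(t)$ in a cycle belongs to $R$, since $t\to W(t)$ is a step. Hence $\omega_i=\inf R$ for all $i$, and the powers tend to $P(1)$. Then $\mathsf{OPT}=P(1)$, and any steady state attains it.

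In both cases, an optimal cycle of smallest period is irreducible. Its policy is asymptotically optimal by Lemma 1. ∎

## 4 The Price of a Short Period: the General Case

### 4.1 Overview

A designer may prefer a short period, for example to keep the sampling pattern of a controller simple. We now determine the cost of this preference, for any $\phi$ and $W$ allowed in Section 2.

**Theorem 2 (Price of period $k$).** *For every system of Section 2 and every $k\ge1$,*
$$\lambda_k\le\frac{k+2}{k+1}\,\mathsf{OPT}.$$
*The factor cannot be improved for any $k$, even with one sleep state and a staircase $W$.*

A block of at most $k$ iterations that ends with no more pending work than it began with can be closed into a cycle, so it cannot beat $\lambda_k$. A trace can therefore gain only when its workload rises and stays high for at least $k$ iterations. We charge the gain to the energy of that extra work. When the rise lasts exactly $k$ iterations, we also charge the overhead of the iteration that caused it.

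### 4.2 Analysis

Fix $k$ and write $\lambda:=\lambda_k$. By Lemma 3 we may assume $\hat s<s^*$. Then (1) gives
$$\lambda\le P(s^*)=\gamma s^*.\tag{5}$$

Fix a trace $t_1,\dots,t_n$. Let $y_i:=\gamma w_{i+1}$ for $0\le i<n$, so that $y_i=\gamma W(t_i)$ for $i\ge1$. Iteration $i$ has overhead $H_i:=H(w_i,t_i)$ and energy $E_i=y_{i-1}+H_i$. The *gain* of a block of iterations is
$$G[a,b]:=\sum_{i=a}^b(\lambda t_i-E_i).$$
An empty block has gain zero. In the claims below, $1\le a\le b<n$.

**Claim 1 (Blocks that close for free).** *If $b-a<k$ and $y_b\le y_{a-1}$, then $G[a,b]\le0$.*

*Proof.* We have $W(t_b)\le w_a\le t_a$. So $(t_a,\dots,t_b)$ is a cycle of period at most $k$, and its energy is at most $E_a+\dots+E_b$. ∎

**Claim 2 (Blocks that rise).** *If $b-a<k$ and $y_i\ge y_{a-1}$ for all $i\in[a,b]$, then $G[a,b]\le y_b-y_{a-1}$.*

*Proof.* We use induction on $b-a$. Let $c\in[a,b]$ minimize $y_c$. If $c<b$, add the inequalities for $[a,c]$ and $[c+1,b]$. So assume $c=b$.

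*Case 1: $W(t_b)\le s^*t_a$.* Then $(t_a,\dots,t_b)$ is a cycle. By Lemma 2, its closing step $t_b\to t_a$ has energy at most $y_b+H_a=E_a+(y_b-y_{a-1})$. The cycle has power at least $\lambda$, and the claim follows.

*Case 2: $W(t_b)>s^*t_a$.* Then $\lambda t_a<y_b$ by (5), so $G[a,a]\le y_b-y_{a-1}$. Since $y_b\le y_a$, Claim 1 gives $G[a+1,b]\le0$. ∎

**Claim 3 (Overhead bounds shorter delays).** *If $t\in R$ and $t\le t_a$, then*
$$\lambda t\le H_a+\max\{y_{a-1},\gamma W(t)\}.$$

*Proof.* Let $w':=\max\{w_a,W(t)\}$. If $w'>s^*t$, then $\lambda t<\gamma w'$ by (5). Otherwise $t$ is a steady state, and Lemma 2 gives
$$\lambda t\le E(W(t),t)\le E(w',t)\le\gamma w'+H_a.\qquad∎$$

Write $x^+:=\max\{x,0\}$. For $1\le a<n-k$, define
$$M_a:=\min\{y_a,\dots,y_{a+k-1}\},$$
$$A_a:=\big(\min\{M_a,y_{a+k}\}-y_{a-1}\big)^+,\qquad B_a:=\big(M_a-\max\{y_{a-1},y_{a+k}\}\big)^+.$$

To interpret these quantities, fix a level $z>0$ and consider the maximal runs of consecutive indices $i$ with $y_i>z$. Then $A_a$ is the measure of the levels at which a run of length at least $k+1$ starts at $a$. Likewise, $B_a$ is the measure of the levels at which a run of length exactly $k$ starts at $a$. The runs at each level are disjoint, so
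$$\sum_a\big((k+1)A_a+kB_a\big)\le\int_0^\infty\big|\{i:y_i>z\}\big|\,dz=\sum_{i=0}^{n-1}y_i.\tag{6}$$

**Claim 4 (Choosing a block).** *For every $1\le a<n-k$, there is $b\in[a,a+k]$ with*
$$G[a,b]\le A_a+\min\{B_a,H_a\}.$$

*Proof.* Choose $c\in[a,a+k-1]$ with $y_c=M_a$. If $M_a\le y_{a-1}$, take $b=c$ and apply Claim 1. Otherwise Claim 2 gives
$$G[a,c]\le M_a-y_{a-1}=A_a+B_a,$$
which suffices unless $B_a>H_a$.

In the remaining case $B_a>0$, so $y_{a+k}<M_a\le y_a$. Since $W$ is nondecreasing, $t_{a+k}<t_a$. Claim 3 yields
$$\lambda t_{a+k}\le H_a+\max\{y_{a-1},y_{a+k}\}=H_a+y_{a-1}+A_a.$$
We also have $E_{a+k}\ge y_{a+k-1}$, and Claim 2 gives $G[a,a+k-1]\le y_{a+k-1}-y_{a-1}$. Together, these three inequalities give $G[a,a+k]\le A_a+H_a$. ∎

*Proof of the bound in Theorem 2.* Starting from $a=1$, cut the trace into consecutive blocks by Claim 4. At most $k+1$ iterations are left over, and each has gain at most $\lambda T$. Using $\min\{B_a,H_a\}\le(kB_a+H_a)/(k+1)$ and (6), we obtain
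$$\lambda\sum_{i=1}^nt_i-\sum_{i=1}^nE_i\ \le\ \frac1{k+1}\Big(\sum_{i=0}^{n-1}y_i+\sum_{i=1}^nH_i\Big)+(k+1)\lambda T.$$
The expression in parentheses is $\sum_iE_i$. Dividing by $\sum_it_i\ge nw_{\rm base}$ and taking the infimum over traces gives
$$\frac{k+2}{k+1}\,\mathsf{OPT}(n)\ge\lambda_k\Big(1-\frac{(k+1)T}{n\,w_{\rm base}}\Big).$$
Now let $n\to\infty$. ∎

*Proof of Lemma 1.* The bound just proved and (1) give
$$\tfrac{k+1}{k+2}\,\lambda_k\le\liminf_n\mathsf{OPT}(n)\le\limsup_n\mathsf{OPT}(n)\le\lambda_k.$$
Let $k\to\infty$. ∎

### 4.3 Tightness

Take $P\equiv1$ and one sleep state with $L_1=1$ and $p_1=0$. Then $E(w,t)=\min\{t,w+1\}$. For $0<\epsilon<1/k$, set
$$x_j:=1-(k-j)\epsilon\quad(1\le j\le k),\qquad x_{k+1}:=T:=1+x_1.$$
Let $w_1=\epsilon$. Let $W=\epsilon$ on $I_1:=(0,x_1]$, and let $W=x_{j-1}$ on $I_j:=(x_{j-1},x_j]$ for $2\le j\le k+1$.

A step can lower the index of the interval by at most one. Hence a cycle of period at most $k$ misses $I_1$ or $I_{k+1}$. In the first case all its workloads are at least $x_1$, and in the second all its delays are at most $1$. Either way, each of its iterations has $t-w\le1$ and so $E(w,t)=t$. Thus $\lambda_k=1$.

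The cycle $(x_{k+1},x_k,\dots,x_1)$ has power
$$\frac{1+\epsilon+x_1+\dots+x_k}{x_1+\dots+x_{k+1}},$$
which tends to $\frac{k+1}{k+2}$ as $\epsilon\to0$. This completes the proof of Theorem 2. It also shows that the period $K$ in Theorem 1 has no bound valid for all systems.

## 5 The Price of a Short Period: Sublinear Workloads

### 5.1 Overview

The worst case above has a steep workload function. We now suppose that $W(t)/t$ is nonincreasing, as it is for every concave $W$. The delays of a trace can then be scaled up without losing feasibility. This lets us shorten the descent of a sawtooth by deleting one step and scaling up the rest.

**Theorem 3 (Sublinear workloads).** *Suppose that there is one sleep state and that $W(t)/t$ is nonincreasing. Then for every $k\ge1$,*
$$\mathsf{OPT}\ge(1-q_k)\,\lambda_k,\qquad\text{where}\quad q_k:=\max_{0\le\rho\le1}\rho^k(1-\rho)=\frac{k^k}{(k+1)^{k+1}}.$$
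*The factor cannot be improved for any $k$, even for affine $W$.*

### 5.2 Analysis

Subtracting $p_1$ from $P$ and from the sleep power lowers $\mathsf{OPT}$ and $\lambda_k$ by $p_1$, which only strengthens the inequality to be proved. So assume $p_1=0$, and write $L:=L_1$ and $\lambda:=\lambda_k>0$. By Lemma 3, we may again assume (5).

Define the *excess* of a step by $X(t,t'):=E(W(t),t')-\lambda t'$. It has two properties.

- If $t'\le t$, then $X(t,t')\ge0$. Indeed, $t'$ is then a steady state, and $E(W(t),t')\ge E(W(t'),t')\ge\lambda t'$.
- If $t'\le t$ and $1\le\theta\le T/t$, then $\theta t\to\theta t'$ is a step and $X(\theta t,\theta t')\le\theta X(t,t')$. This follows from $W(\theta t)\le\theta W(t)$ and $\phi(\theta x)\le\theta\phi(x)$.

A *descent* is a sequence of steps $t_0\to\dots\to t_j$ with $t_0\ge\dots\ge t_j$, where $j=0$ is allowed. Its *value* is $\sum_{i=1}^jX(t_{i-1},t_i)+\lambda t_j$. For $t\in R$, let $U(t)$ be the infimum value of descents from $t$ with at most $k$ steps. Then $0\le U(t)\le\lambda t$. We use $U$ as a potential function.

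**Claim 5 (Descending steps).** *If $t\to t'$ is a step with $t'\le t$, then*
$$U(t)\le X(t,t')+U(t')+q_k\lambda t.$$

*Proof.* Prepend $t_0=t$ to a descent from $t'$ with at most $k$ steps. It suffices to find a descent from $t$ with at most $k$ steps whose value exceeds that of the result by at most $q_k\lambda t$. We may assume that the result $t_0\to\dots\to t_{k+1}$ has exactly $k+1$ steps.

Write the value of its suffix from $t_i$ as $t_iv_i$. The excesses are nonnegative, so $0<t_iv_i\le t_0v_0$. Also $v_{k+1}=\lambda$. If $v_0\ge\lambda$, the descent with no steps will do.

Otherwise let $\rho:=(v_0/\lambda)^{1/(k+1)}<1$. The ratios $v_i/v_{i-1}$ have product $\rho^{-(k+1)}$, so some $i$ has $v_i/v_{i-1}\le1/\rho$. Delete the $i$-th step, and scale the suffix from $t_i$ by $t_{i-1}/t_i$. This gives a descent from $t$ with $k$ steps. The value grows by at most
$$t_{i-1}(v_i-v_{i-1})\le t_{i-1}v_{i-1}\Big(\frac1\rho-1\Big)\le t_0v_0\Big(\frac1\rho-1\Big)=\lambda t\,\rho^k(1-\rho)\le q_k\lambda t.\qquad∎$$

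**Claim 6 (Sleeping steps).** *If the step $t\to t'$ sleeps, then $U(t)\le X(t,t')+U(t')$.*

*Proof.* Here $X(t,t')=L+\gamma W(t)-\lambda t'$. It therefore suffices to prove that $U(t)\le\gamma W(t)$ and $U(t')\ge\lambda t'-L$.

If $W(t)>s^*t$, then $U(t)\le\lambda t<\gamma W(t)$ by (5). Otherwise the descent $t\to W(t)/s^*$ has value $\gamma W(t)$. This proves the first inequality.

For the second, take a descent $t'=t_0\to\dots\to t_j$ with $j\le k$. The case $j=0$ is immediate. For $j\ge1$, we must show that
$$L+\sum_{i=1}^jE(W(t_{i-1}),t_i)\ \ge\ \lambda\sum_{i=0}^{j-1}t_i.\tag{7}$$

If $W(t_{j-1})\le s^*t_0$, then $(t_0,\dots,t_{j-1})$ is a cycle. Its closing step has energy at most $L+\gamma W(t_{j-1})\le L+E(W(t_{j-1}),t_j)$. Its power is at least $\lambda$, which gives (7).

Otherwise $W(t_i)\ge W(t_{j-1})>s^*t_0\ge s^*t_i$ for all $i<j$. Then $E(W(t_i),t_{i+1})\ge\gamma W(t_i)>\lambda t_i$ by (5), and (7) follows by summing. ∎

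*Proof of the bound in Theorem 3.* By Lemma 4, each step of an irreducible cycle is covered by Claim 5 or Claim 6. Summing around the cycle cancels $U$ and leaves
$$0\le\sum_iX(\tau_{i-1},\tau_i)+q_k\lambda\sum_i\tau_i.$$
So every irreducible cycle has power at least $(1-q_k)\lambda$. Now apply Lemma 1. ∎

### 5.3 Tightness

Let $\sigma:=k/(k+1)$ and $0<\epsilon<1-\sigma$. Take $P\equiv1$, $T=1$, $w_1=\epsilon$, and $W(t)=\epsilon+\sigma t$. The sleep state has $p_1=0$ and $L=1-\sigma^k$, so $E(w,t)=\min\{t,w+L\}$.

Every step $t\to t'$ has $t'\ge\sigma t$. Going around a cycle of period at most $k$ gives $\tau_{i-1}\ge\sigma^{k-1}\tau_i$. Hence $\tau_i-W(\tau_{i-1})\le(1-\sigma^k)\tau_i\le L$. Sleeping saves nothing in such a cycle, and $\lambda_k=1$.

Now take the cycle $(1,W(1),W(W(1)),\dots)$ of period $N$. As $\epsilon\to0$ and then $N\to\infty$, its total time tends to $1/(1-\sigma)$. Its one sleep saves an energy tending to $1-L=\sigma^k$. Its power therefore tends to $1-\sigma^k(1-\sigma)=1-q_k$. This completes the proof of Theorem 3.

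## 6 The Role of the Assumptions

### 6.1 Sawteeth Do Not Suffice for Two Sleep States

Take $P\equiv1$, $\phi(x)=\min\{x,\ 4+x/2,\ 19\}$, $T=34$, and $w_1=3$. Then $E(w,t)=w+\phi(t-w)$. Let $W$ take the values $3,4,10,11$ on the intervals
$$I_1=(0,10],\quad I_2=(10,11],\quad I_3=(11,31],\quad I_4=(31,34].$$

Let $D_{ij}$ be the infimum of $4E(W(t),t')-3t'$ over steps $t\to t'$ from $I_i$ to $I_j$. This expression is concave in $t'$, so it suffices to check the endpoints of the feasible range. We obtain
$$D=\begin{pmatrix}3&10&-9&-14\\4&10&-7&-10\\10&10&5&2\\\infty&11&7&4\end{pmatrix}.$$

With $h=(0,3,10,14)$, we have $D_{ij}\ge h_i-h_j$. Equality holds only for $(i,j)=(1,4),(4,2),(2,3),(3,1)$. Summing around a cycle shows that its power is at least $3/4$, and that equality forces it to visit $I_1,I_4,I_2,I_3$ in cyclic order.

The cycle $(10,34,11,31)$ has energy $10+22+11+21.5=64.5$ and time $86$, so it attains $3/4$. Every optimal cycle thus has at least two ascents, and none is a sawtooth or a steady state.

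### 6.2 The Pause Energy Must Be Monotone

Theorem 2 needs no concavity of $\phi$. It therefore allows wake-up latencies, as long as $\phi$ remains continuous and nondecreasing. If a longer pause can be cheaper than a shorter one, no finite factor is possible.

To see this, repeat the construction of Section 4.3 with $x_j=(j+1)\epsilon$ for $j\le k$ and $x_{k+1}=T=1+\epsilon$, for small $\epsilon$. Let $\phi(x)=x$ for $x\le1-\epsilon$, but let $\phi(1)=0$. A cycle of period at most $k$ again misses $I_1$ or $I_{k+1}$, so its pauses have length at most $1-\epsilon$. Hence $\lambda_k=1$. The cycle $(x_{k+1},\dots,x_1)$ can pause for time $1$, and its power is $O(k^2\epsilon)$.

## 7 Conclusion and Future Work

Sleep states end the optimality of steady states under delay-workload dependence. For finitely many states and left-continuous $W$, a periodic policy takes their place, and for one state it is a steady state or a sawtooth. When the pause energy is nondecreasing, the loss from insisting on period at most $k$ is $(k+2)/(k+1)$ in the worst case, and one sleep state already reaches this factor.

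Two questions remain open. We do not know whether Theorem 3 extends to several sleep states, since its proof uses that every ascent pays the largest possible overhead. Also, our tight examples use a constant $P$, which describes a processor dominated by static power. It would be useful to find the exact factors for a prescribed function such as $P(s)=\beta+s^3$.
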